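# Limits of the nonsmooth maximum principle for adverse control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an adverse control problem the second player answers a control that is known to him in advance. For $C^1$ data, Warga's maximum principle averages the costates of the worst answers. We study its Lipschitz version, in which the data are differentiated with a worst relaxed answer held fixed and arbitrary mixtures of Clarke costates are allowed. For additively coupled minimax problems built from smooth functions and one locally Lipschitz function $\phi$, this principle always holds if and only if $\phi$ is $C^1$. The failure can also be stable. For a piecewise affine problem in $\mathbb R^3$, it persists at every minimizer under all small autonomous, additively coupled Lipschitz perturbations that keep the first player's equation decoupled, including displacements of the kinks and of the initial state. A variant of this problem disproves Palladino's two maximum principles expressed by relaxed derivatives.

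## 1. Introduction

We consider two players acting on a system and a payoff
$$z(t)=z_0+\int_0^tF(s,z,u,v)\,ds,\qquad J=g(z(T))+\int_0^TL(s,z,u,v)\,ds .$$
The first player announces the whole control $u(\cdot)$. The second then chooses $v(\cdot)$ to maximize $J$, and the first player wants this maximum to be small. Such minimax problems form the simplest class of adverse control problems, so an obstruction found for them applies to the general theory.

Warga [9, Chapter X] derived necessary conditions for the relaxed and hyperrelaxed versions of adverse problems with $C^1$ data. Each worst answer carries a costate, and the optimal control minimizes an average of the associated Hamiltonians. He treated Lipschitz data by derivative containers in [10]; as reported in [6], this did not give a pointwise condition of the same strength.

Vinter [8] proved a nonsmooth minimax principle for a compact parameter set, using convex hulls of limits of costates. His dynamics depend continuously on the parameter in an integral norm. The set of all adverse controls is not compact in that sense.

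Palladino [6, Theorems 10.1 and 10.2] stated pointwise principles for Lipschitz data and all relaxed or hyperrelaxed answers. His costates are *relaxed derivatives*: limits of costates of mollified systems, computed with the worst answer held fixed.

Our aim is to find out how far below $C^1$ one can go when the worst answer is held fixed. We test a generous condition (W), which allows any probability measure on worst answers and their Clarke costates. All our problems are additively coupled in the two controls, so their relaxed and hyperrelaxed versions agree. The results are the following.

- **The threshold is exactly $C^1$** (Theorem 7.1). Every locally Lipschitz function that is not $C^1$ produces a counterexample, even if it is convex or everywhere differentiable. With such a function, *any* ordinary control of a smooth free-endpoint problem can be made the unique minimax solution. The adversary has two control values, and his unique worst answer leaves the given problem unchanged.
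- **The failure is not confined to exceptional data** (Theorem 7.2). Condition (W) fails at every minimizer of every problem near a certain piecewise affine problem, within the autonomous class of Section 6.
- **Regularization forces chattering** (Theorem 7.3). When that piecewise affine problem is mollified at scale $1/j$, the mean total variation of the answers under any multiplier is at least of order $j$. The true worst answer is constant.
- **Both main theorems of [6] are false as stated** (Section 8).

Already in finite dimensions, envelope formulas need more than differentiability [5], but there the joint generalized gradient gives a valid formula (see [7]). In Theorem 7.1 the data are $C^\infty$ in the state once the worst answer is fixed, so no generalized derivative that agrees with the classical one on smooth functions can help. We know of no earlier example of this kind.

The mechanism is that the adversary punishes a small deviation by a small, fast oscillation. The punishment is of first order in the deviation, while the oscillation disappears in the weak limit. That fast oscillations produce area terms is a classical idea [4]. The stability proof borrows the energy method for dead cores in free boundary problems [1].

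Sections 2–4 give the notation, the problem and condition (W). Sections 5 and 6 contain the constructions and estimates. The main theorems are proved in Section 7, and Section 8 treats relaxed derivatives.

## 2. Preliminaries and Notations

For a locally Lipschitz function $\phi$, the Clarke generalized gradient $\partial\phi(a)$ is the convex hull of the limits of gradients at points tending to $a$. It is upper semicontinuous, and it is a singleton everywhere if and only if $\phi$ is $C^1$ [2, Sections 2.1, 2.2, 2.5].

A superscript $j$ on a datum denotes convolution in the state variable with a smooth probability density supported in the ball of radius $1/j$. We write $\operatorname{Var}$ for essential total variation, and $C$ for absolute constants that may change from line to line.

A function of time, state and controls is called *smooth* if it is $C^\infty$ in the state, and it and each of its state derivatives are measurable in time, continuous in the other variables and locally bounded.

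## 3. Problem Statement and Assumptions

We assume:

**H1)** $U$ is a compact metric space and $V$ is finite. The functions $F,L$ are measurable in $t$ and continuous in $(z,u)$, and $F$ is bounded. On bounded sets, $F,L,g$ are bounded and Lipschitz in $z$, uniformly in the other variables.

**H2)** Each of $F,L$ is the sum of a function independent of $v$ and a function independent of $u$.

Let $\mathcal S$ and $\mathcal S_P$ be the sets of relaxed controls, that is, measurable maps from $[0,T]$ to the probability measures on $U$ and on $V$. They are compact and metrizable in the weak-* topology. A relaxed control is *ordinary* if it is a Dirac mass almost everywhere. A measure in place of a control variable means integration against that measure.

By H2), the trajectory and the payoff $J(\sigma,\sigma_P)$ are jointly continuous on $\mathcal S\times\mathcal S_P$. Hence the problem
$$(MP)\qquad \text{minimize}\quad \Phi(\sigma):=\max_{\sigma_P\in\mathcal S_P}J(\sigma,\sigma_P)\quad\text{over }\sigma\in\mathcal S$$
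has a solution. A maximizing $\sigma_P$ is a *worst answer* to $\sigma$. To write $(MP)$ in the form used in [6], one adds the running cost as a state and minimizes an upper bound for $J$.

A hyperrelaxed answer $\pi(t,u)$ may also depend on the current value of $u$. Under H2) it acts only through its marginal $\int\pi(t,u)\,\sigma(t)(du)$, which belongs to $\mathcal S_P$. The cost $\Phi$ and the condition below are therefore the same for both extensions.

## 4. The Adjoint Condition

Put $\mathcal H(t,z,p,u,v)=p\cdot F(t,z,u,v)+L(t,z,u,v)$ and fix $\bar\sigma\in\mathcal S$. An *adjoint pair* $(\sigma_P,p)$ consists of a worst answer to $\bar\sigma$, with trajectory $z$, and an absolutely continuous arc $p$ such that
$$-\dot p(t)\in\partial_z\mathcal H(t,z(t),p(t),\bar\sigma(t),\sigma_P(t))\ \text{ a.e.},\qquad p(T)\in\partial g(z(T)).\tag{4.1}$$
As in Clarke's principle for one player, the controls are inserted before the generalized gradient is taken.

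**Condition (W).** There is a Borel probability measure $\omega$, carried by the adjoint pairs, such that for almost every $t$ the measure $\bar\sigma(t)$ is carried by the minimizers of
$$H(t,u):=\int\max_{v\in V}\mathcal H(t,z(t),p(t),u,v)\;\omega(d\sigma_P,dp).$$

A single answer may carry any number of costates.

The next lemma records when (W) is true. Case (a) is Warga's theorem for $(MP)$. Case (b) is a routine limit argument; it shows that the examples below have to use relaxed answers.

**Lemma 4.1.** *A minimizer $\bar\sigma$ of $(MP)$ satisfies (W) in each of the following cases:*

(a) *$F,L,g$ have state derivatives that are continuous in $(z,u)$;*

(b) *$U$ is finite and every worst answer to $\bar\sigma$ is ordinary.*

*Proof.* (a) For $\sigma\in\mathcal S$, the derivative of $J(\bar\sigma+\varepsilon(\sigma-\bar\sigma),\sigma_P)$ in $\varepsilon$ is continuous in $(\varepsilon,\sigma_P)$. At $\varepsilon=0$ it equals
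$$D(\sigma,\sigma_P)=\int_0^Tdt\int\mathcal H(t,z,p,u,\sigma_P(t))\,(\sigma-\bar\sigma)(t)(du),$$
where $p$ solves (4.1). By Danskin's theorem [3], the right derivative of $\Phi$ along this segment is the maximum of $D(\sigma,\cdot)$ over the worst answers. This maximum is therefore nonnegative.

The minimax theorem gives one probability measure $\omega$ on the worst answers with $\int D(\sigma,\cdot)\,d\omega\ge0$ for all $\sigma$. By H2), this says
$$\int_0^Tdt\int H(t,u)(\sigma-\bar\sigma)(t)(du)\ge0\qquad\forall\,\sigma\in\mathcal S.\tag{4.2}$$
Taking for $\sigma$ a measurable selection of minimizers of $H(t,\cdot)$ gives (W).

(b) The payoffs $J^j$ of the mollified problems converge uniformly to $J$. Let $\sigma^j$ minimize $\Phi^j(\sigma)+\|\sigma-\bar\sigma\|_{L^2}^2$. Then $\sigma^j\to\bar\sigma$ in $L^2$. The argument of (a) gives measures $\omega^j$ on the adjoint pairs of the mollified problem at $\sigma^j$, which satisfy the analogue of (4.2) with an error tending to zero.

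All these pairs lie in one compact metric space. Along a subsequence, $\omega^j$ converges weakly to a probability measure $\omega$ satisfying (4.2).

Every $(\sigma_P,p)$ in the support of $\omega$ is a limit of such pairs $(\sigma_P^j,p^j)$. Hence $\sigma_P$ is a worst answer, say $\delta_{v(t)}$. Since $\int\sigma_P^j(t)(\{v(t)\})\,dt\to T$, we have $\sigma_P^j\to\sigma_P$ in $L^1$.

Thus $-\dot p^j$ differs by $o(1)$ in $L^1$ from the mollified gradient of $\mathcal H(t,\cdot,p(t),\bar\sigma(t),\sigma_P(t))$, evaluated at points tending to $z(t)$. Upper semicontinuity and convexity of the generalized gradient now give (4.1). ∎

## 5. Preliminary Results

The first lemma shows how an adversary can use any discontinuity of a gradient to charge an absolute value.

**Lemma 5.1.** *Let $\phi:\mathbb R^k\to\mathbb R$ be locally Lipschitz and not $C^1$, and let $R>0$. There are $e\in\mathbb R^k$, constants $K,\nu$, and $C^\infty$ functions $m:\mathbb R^2\to\mathbb R^k$ and $\psi:\mathbb R\to[0,\infty)$, with $\psi$ vanishing exactly at $0$, such that*
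$$G(t,w,x):=K\big[\phi(m(t,w)+xe)-\phi(m(t,w))\big]-\nu x$$
*has the following property. For each number $x$ with $0<|x|\le R$ there is a measurable $v:[0,2]\to[-1,1]$ such that $w(t)=\int_0^tv$ is positive on $[1,2]$ and*
$$\int_1^2v(t)G(t,w(t),x)\,dt-\int_0^2\psi(w(t))\,dt\ge2|x|.$$

*Proof.* Choose $a$ such that $\partial\phi(a)$ is not a singleton. There are a unit vector $e_0$, numbers $\nu_0$ and $\delta>0$, and points of differentiability $a_n^\pm\to a$ with $\nabla\phi(a_n^\pm)\cdot e_0\to\nu_0\pm\delta$. After passing to a subsequence, $|a_n^\pm-a|\le2^{-n^2}$ for $n\ge1$, and there are $r_n\downarrow0$ with
$$\pm\Big(\frac{\phi(a_n^\pm+se_0)-\phi(a_n^\pm)}{s}-\nu_0\Big)\ge\frac\delta2\qquad\text{for }0<|s|\le r_n.$$
Put $e=r_1e_0/R$, $K=24R/(\delta r_1)$, $\nu=24\nu_0/\delta$ and $\rho_n=Rr_n/r_1$. Then
$$\pm G(t,w,x)/x\ge12\qquad\text{whenever }m(t,w)=a_n^\pm,\ \ 0<|x|\le\rho_n.\tag{5.1}$$

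Let $\chi\in C^\infty$ equal $1$ on $[1,2]$ and have support in $(3/4,3)$. Let $\zeta\in C^\infty$ be $4$-periodic, equal to $1$ on $[0,1]$ and to $0$ on $[2,3]$. Let $\theta(s)=\exp(-1/s)$ for $s>0$ and $\theta(s)=0$ otherwise. Define
$$m(t,w)=a+\sum_{n\ge1}\chi(4^nw)\big[\zeta(4^nt)a_n^++(1-\zeta(4^nt))a_n^--a\big],$$
$$\psi(w)=\sum_{n\ge1}2^{-n}\rho_n\,\theta(|w|-2\cdot4^{-n}).$$
The terms of the first series have disjoint supports, and their derivatives of order $i$ are $O(4^{ni}2^{-n^2})$. Each term of the second series vanishes near $0$. Both series converge uniformly with all their derivatives. Moreover, $\psi>0$ away from $0$, and $\psi\le\rho_{n+1}/2$ for $|w|\le2\cdot4^{-n}$.

Given $x$, choose $n$ with $\rho_{n+1}<|x|\le\rho_n$. On $[0,1]$ take $v=\frac32 4^{-n}$. On $[1,2]$ take
$$v(t)=\begin{cases}\ \ \frac12\operatorname{sgn}x&\text{if }4^nt\in[0,1]\pmod 4,\\ -\frac12\operatorname{sgn}x&\text{if }4^nt\in[2,3]\pmod 4,\\ \ \ 0&\text{otherwise.}\end{cases}$$
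Then $4^nw(t)\in[1,2]$ on $[1,2]$. By (5.1), $vG\ge6|x|$ on half of this interval, and $vG=0$ on the other half. So the first integral is at least $3|x|$. The second is at most $\rho_{n+1}<|x|$. ∎

For the stable example we need an explicit construction. For $z=(x,w)\in\mathbb R\times\mathbb R^2$, $\xi\in\mathbb R^3$ and $v\in\mathbb R^2$, set
$$Mz=(w_1+x,\ w_1-x,\ w_2),$$
$$\Lambda(\xi,v)=v_2\big(|\xi_1|-|\xi_2|\big)-\tfrac1{10}\big(|\xi_1|+|\xi_2|+|\xi_3|\big)+\tfrac14(\xi_1-\xi_2),$$
and $L_0(z,v)=\Lambda(Mz,v)$. The kinks of $L_0(\cdot,v)$ lie on three transversal planes. Directly from the formula,
$$L_0(z,v)\le\big(2|v|+\tfrac12\big)|x|-\tfrac1{10}|w|,\tag{5.2}$$
$$\frac{\partial L_0}{\partial x}(z,v)\ge\tfrac3{10}-2|v_2|\qquad\text{for a.e. }z.\tag{5.3}$$

By (5.3), the first player gains by decreasing $x$ if $v=0$ is held fixed. The next lemma shows that he loses once the adversary can react.

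**Lemma 5.2.** *Let $x:[0,1]\to\mathbb R$ be $1$-Lipschitz and let $0\le s<t\le1$. There is a $\sqrt2$-Lipschitz path $S:[0,1]\to\mathbb R^2$ with $|S|=|x|$ and*
$$\int_s^tL_0\big((x,S),\dot S\big)\ge\frac15\int_s^t|x|-\frac12x(s)^2 .$$

*Proof.* On each component of $\{x\ne0\}$ let $\vartheta$ be a primitive of $1/x$, with $\vartheta(t)=0$ if the component contains $t$. Put $S=x(\cos\vartheta,\sin\vartheta)$ there, and $S=0$ elsewhere. The path is continuous, and on each component
$$|\dot S|^2=\dot x^2+1,\qquad S_1\dot S_2-S_2\dot S_1=x.$$
Hence $S$ is $\sqrt2$-Lipschitz. The function $Q=\operatorname{sgn}(x)S_1S_2$ is Lipschitz, with $|Q|\le x^2/2$ and $Q(t)=0$.

Since $|S_1|\le|x|$, the first term of $L_0$ equals
$$2\operatorname{sgn}(x)S_1\dot S_2=|x|+\dot Q\qquad\text{a.e.}$$
The second term is at least $-\frac3{10}|x|$, and the third is $x/2$. Integration gives the claim. ∎

The last lemma turns integral estimates into exact vanishing.

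**Lemma 5.3.** *Let $q\ge0$ be continuous on $[s,t]$, and suppose that for some $K>0$*
$$\int_{s'}^{t'}q\le K\big(q(s')+q(t')\big)^2\qquad\text{whenever }s\le s'\le t'\le t.$$
*Put $r_0=2K(q(s)+q(t))$. If $t-s>2r_0$, then $q=0$ on $[s+r_0,t-r_0]$.*

*Proof.* The function $I(r)=\int_{s+r}^{t-r}q$ satisfies $I'\le-\sqrt{I/K}$. While it is positive, $\sqrt I$ decreases at rate at least $1/(2\sqrt K)$. Since $\sqrt{I(0)}\le\sqrt K(q(s)+q(t))$, we obtain $I(r_0)=0$. ∎

## 6. Perturbed Problems

Let $U=\{-1,1\}$, and let $V=V_\triangle$ be the set of vertices of an equilateral triangle in $\mathbb R^2$ with centre $0$ and inradius $4$. Relaxed controls are determined by their barycentres $u(t)\in[-1,1]$ and $v(t)\in\operatorname{co}V_\triangle$. For these sets, H2) says exactly that the data are affine in $(u,v)$.

For $0<\kappa\le\frac12$ and $0\le\eta\le\kappa/2$, let $\mathcal N(\kappa,\eta)$ be the family of problems $(MP)$ given by
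$$\left\{\begin{array}{l}
\dot x=\kappa u+e_1(x,u),\qquad \dot w=v+e_2(z,u,v),\qquad z(0)=z_0,\\[4pt]
J=\displaystyle\int_0^1\big[\Lambda(Mz+e_3(z),v)+e_4(z,u,v)\big]dt+e_5(z(1)).
\end{array}\right.$$
Here $|z_0|\le\eta$. The $e_i$ are arbitrary functions that are bounded by $\eta$, $\eta$-Lipschitz in the state and affine in the controls. The term $e_3$ moves and bends the three kinks independently. As in [6], the first player's equation does not involve the second player.

The case $\eta=0$ is the *model problem*. For it, Lemma 5.2 gives
$$\Phi(\sigma)\ge\frac15\int_0^1|x|.\tag{6.1}$$
By (5.2), the control $u=0$ has cost $0$ and its only worst answer is $v=0$. So $u=0$ is the unique minimizer.

**Lemma 6.1.** *Suppose $\eta$ is below a suitable absolute constant. For each problem in $\mathcal N(\kappa,\eta)$, the map $Mz+e_3(z)$ has a unique zero $z^*$. After moving the origin to $z^*$, we have $|z_0|\le C\eta$ and the following.*

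(i) *All trajectories satisfy $|\dot x|\le2\kappa$ and $|\dot w|\le9$. The first player can follow every path with $|\dot x|\le\kappa/2$. Whatever he does, the second can follow every path with $|\dot w|\le3$.*

(ii) *Up to an additive constant, $J=\int_0^1\mathcal L(z,u,v)\,dt+\gamma(z(1))$, where along trajectories*
$$|\gamma|\le C\eta/\kappa,\qquad -C|z|\le\mathcal L\le20|x|-\tfrac1{20}|w|.\tag{6.2}$$

(iii) *Fix a trajectory $x$ and prescribe $w(s)$ and $w(t)$. Put $\mu=|z(s)|+|z(t)|$ and suppose $t-s\ge2\mu$. Then the second player has a path on $[s,t]$ with these end values such that*
$$\int_s^t\mathcal L\ge\frac1{10}\int_s^t|x|-C\mu^2.$$
*If $w(t)$ is left free, the same holds with $\mu=|z(s)|$.*

*Proof.* The contraction principle gives $z^*$, with $|z^*|\le C\eta$. After the translation, the new $e_3$ satisfies $|e_3(z)|\le\eta|z|$. The vertices of the velocity sets move by at most $\eta$, which gives (i).

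Let $F$ be the right-hand side of the system. The map $(u,v)\mapsto F(0,u,v)$ is affine and invertible, and the inverse of its linear part has norm at most $C/\kappa$. Hence
$$e_4(0,u,v)=\lambda_0+\lambda\cdot F(0,u,v),\qquad|\lambda|\le C\eta/\kappa.$$
Let $\mathcal L$ be the running cost minus $\lambda_0+\lambda\cdot F(z,u,v)$, and let $\gamma(z)=e_5(z)+\lambda\cdot z$. Since $|v-\dot w|\le\eta$ and the coefficient of $v$ in $L_0$ is $O(|z|)$,
$$|\mathcal L-L_0(z,\dot w)|\le C\eta|z|.\tag{6.3}$$
Together with (5.2), this proves (ii).

For (iii), take $S$ from Lemma 5.2. By (6.3), the path $w=S$ satisfies the required inequality. To obtain the end values, add corrections that decrease to zero at unit speed as one moves inward from the prescribed ends. The resulting speed is at most $\sqrt2+1<3$. The corrections occupy intervals of total length at most $2\mu$, on which $|z|\le C\mu$ both before and after the correction. By (6.2), they change the integral by at most $C\mu^2$. ∎

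## 7. Main Theorems

For a locally Lipschitz $\phi:\mathbb R^k\to\mathbb R$, let $\mathcal C(\phi)$ be the class of problems $(MP)$ in which $F$ and $g$ are smooth and
$$L=\ell(t,z,u,v)+\sum_{i=1}^2a_i(t,v)\,\phi(m_i(t,z)),$$
with $\ell,m_i$ smooth and $a_i$ bounded and measurable.

Consider also an arbitrary problem for one player, with $f,h$ smooth and $f$ bounded:
$$(P)\qquad\text{minimize }h(y(1)),\qquad\dot y=f(t,y,u),\quad y(0)=y_0,\quad u\in U.$$

**Theorem 7.1.** *Condition (W) holds at every minimizer of every problem in $\mathcal C(\phi)$ if and only if $\phi$ is $C^1$.*

*More precisely, suppose that $\phi$ is not $C^1$, and let $\bar u$ be any ordinary control for $(P)$. There is a problem in $\mathcal C(\phi)$ on $[0,2]$, with $V=\{-1,1\}$, in which the first player acts only on $[0,1]$ and:*

i) *$\bar u$ is the unique minimizer among relaxed controls on $[0,1]$;*

ii) *its unique worst answer is $\bar\sigma_P\equiv\frac12(\delta_{-1}+\delta_1)$;*

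iii) *with $\bar\sigma_P$ inserted, the data are smooth, and $J(\sigma,\bar\sigma_P)=h(y(\sigma)(1))$ for every $\sigma$;*

iv) *(W) holds only if $\bar u$ satisfies Pontryagin's principle for $(P)$.*

*Proof.* If $\phi$ is $C^1$, apply Lemma 4.1(a). Suppose it is not.

**Step 1: the problem.** Let $\bar y$ be the trajectory of $\bar u$, and put $x(y)=h(y)-h(\bar y(1))$. Let $R>0$ bound $|x|$ on the reachable set, and take $G,\psi$ from Lemma 5.1.

The state is $(y,E,w)$, starting from $(y_0,0,0)$. On $[0,1]$ let
$$\dot y=f(t,y,u),\qquad\dot E=\operatorname{dist}(u,\bar u(t)),$$
and on $(1,2]$ keep $y$ and $E$ constant. Let $\dot w=v$ throughout. The payoff is
$$J=h(y(2))+\int_1^2\big[vG(t,w,x(y))+wE\big]dt-\int_0^2\psi(w)\,dt.$$
This problem belongs to $\mathcal C(\phi)$. We identify a relaxed answer with its barycentre $v(t)\in[-1,1]$. Inserting $v=0$ removes $G$ and gives $w=0$, which proves iii).

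**Step 2: optimality.** Against $\bar u$ we have $x=E=0$ on $[1,2]$, so
$$J=h(\bar y(1))-\int_0^2\psi(w)\,dt.$$
This proves ii), and shows that $\Phi(\bar u)=h(\bar y(1))$.

Any other relaxed control $\sigma$ gives constants $x$ and $E>0$ on $[1,2]$. If $x\ne0$, Lemma 5.1 yields
$$\Phi(\sigma)-\Phi(\bar u)\ge x+2|x|>0.$$
If $x=0$, take $w(t)=\beta\min\{t,1\}$ with $\beta>0$ small. Since $\psi(w)=O(w^2)$, the difference is at least $\beta E-O(\beta^2)>0$. This proves i).

**Step 3: the costate.** By ii) and iii) there is exactly one adjoint pair. Since $w=E=0$ along its trajectory, $p_E=p_w=0$. The component $p_y$ is the classical costate of $(P)$ along $\bar u$. So $H(t,u)=p_y(t)\cdot f(t,\bar y(t),u)$ on $[0,1]$, which proves iv).

Finally, (W) fails if we take $\dot y=u\in\{0,1\}$, $h(y)=y$ and $\bar u\equiv1$. ∎

**Theorem 7.2.** *There are $\kappa,\eta>0$ such that, for every problem in $\mathcal N(\kappa,\eta)$, condition (W) fails at every minimizer.*

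*Proof.* We use the coordinates of Lemma 6.1 and drop the additive constant in $J$. Controls are determined by the paths they produce, so we argue with paths.

The number $\kappa$ will be fixed in Step 2 in terms of absolute constants, and $\eta$ is chosen last. The symbol $o(1)$ denotes a quantity that tends to zero with $\eta$ for fixed $\kappa$, uniformly over the family. Let $\bar x$ be the path of a minimizer.

**Step 1: the relevant paths are small.** The first player can keep $x$ constant, so $\Phi(\bar x)\le o(1)$ by (6.2). Lemma 6.1(iii), with the right end free, gives
$$\Phi(\bar x)\ge\frac1{10}\int_0^1|\bar x|-o(1).$$
As $\bar x$ is $1$-Lipschitz, $\|\bar x\|_\infty=o(1)$.

Call a trajectory $x$ *small* if $\|x\|_\infty\le\|\bar x\|_\infty$. Against a small $x$, a constant $w$ earns at least $-o(1)$. By (6.2), every worst answer then has $\int_0^1|w|=o(1)$. Hence $\|w\|_\infty=o(1)$.

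**Step 2: worst answers are dominated by $x$.** We claim that, if $x$ is small and $w$ is a worst answer to it, then
$$|w|\le C|x|\qquad\text{on }[\tfrac14,\tfrac34].\tag{7.1}$$

First, for all $s<t$,
$$\int_s^t|w|\le C_0\int_s^t|x|+C_0\big(|w(s)|+|w(t)|\big)^2\tag{7.2}$$
with an absolute constant $C_0$. If $t-s\le|w(s)|+|w(t)|$, this follows from $|\dot w|\le9$. Otherwise, replace $w$ on $[s,t]$ by the path that goes to $0$ at unit speed, waits there, and returns to $w(t)$ at unit speed. The payoff cannot increase, and (6.2) gives (7.2).

Consider a component of the set $\{|w|>2C_0|x|\}$, with endpoints $s<t$. On its subintervals the first term on the right of (7.2) can be absorbed into the left side. Since $|w|>0$ inside the component, Lemma 5.3 implies
$$t-s\le C\big(|w(s)|+|w(t)|\big).\tag{7.3}$$

By Step 1 this length is $o(1)$. If the component meets $[\frac14,\frac34]$, both endpoints therefore lie in $(0,1)$, and $|w|=2C_0|x|$ at both. Put $\mu=\max\{|x(s)|,|x(t)|\}$. Then (7.3) gives $t-s\le C_1\mu$ with $C_1$ absolute. On $[s,t]$ we obtain
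$$|w|\le(2C_0+9C_1)\mu,\qquad|x|\ge(1-2\kappa C_1)\mu.$$
Fix $\kappa=\min\{\frac12,\frac1{4C_1}\}$. Then (7.1) holds on these components. Outside them it holds by definition.

**Step 3: the minimizer rests at the kink.** We claim that for all $[s,t]\subset[\frac14,\frac34]$,
$$\int_s^t|\bar x|\le K\mu^2,\qquad\mu:=|\bar x(s)|+|\bar x(t)|,\tag{7.4}$$
where $K$ depends only on $\kappa$. Let $C_2$ be a large absolute constant. If $t-s\le C_2\mu/\kappa$, the claim follows from the Lipschitz bound on $\bar x$. Suppose the interval is longer.

Let $x'$ agree with $\bar x$ outside $[s,t]$. Inside, let it go to $0$ at speed $\kappa/2$, wait, and return to $\bar x(t)$ at the same speed. Then $x'$ is small and $\int_s^t|x'|\le\mu^2/\kappa$. Let $w'$ be a worst answer to $x'$. By (7.1) and (6.2),
$$|w'(s)|+|w'(t)|\le C\mu,\qquad\int_s^t\mathcal L\le20\mu^2/\kappa\quad\text{along }(x',w').$$

We now build an answer $w$ to $\bar x$. Outside $[s,t]$ let it equal $w'$; this is admissible because $\bar x=x'$ there. On $[s,t]$ use Lemma 6.1(iii) with end values $w'(s)$ and $w'(t)$. Since $\bar x$ is optimal,
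$$0\ge\Phi(\bar x)-\Phi(x')\ge J(\bar x,w)-J(x',w')\ge\frac1{10}\int_s^t|\bar x|-C\mu^2-\frac{20\mu^2}{\kappa}.$$
This proves (7.4).

Lemma 5.3 and Step 1 now give $\bar x=0$ on $I:=[\frac13,\frac23]$ when $\eta$ is small. By (7.1), *every* worst answer to $\bar x$ has $w=0$ on $I$. The state equations then give
$$|\bar u(t)|\le\eta/\kappa<1,\qquad|v(t)|\le\eta\qquad\text{for a.e. }t\in I,\tag{7.5}$$
for the minimizer $\bar u$ and each of its worst answers $v$.

**Step 4: there is no multiplier.** Every adjoint pair has $|p|\le C$, by Gronwall's inequality. On $I$, (5.3) and (7.5) show that all difference quotients in $x$ of the function $\mathcal H$ in (4.1) are at least $\frac3{10}-C\eta$. Indeed, $\Lambda$ is Lipschitz in $\xi$ and the $e_i$ are $\eta$-Lipschitz. Therefore
$$-\dot p_x\ge\tfrac3{10}-C\eta\qquad\text{a.e. on }I.$$

Suppose that $\omega$ satisfies (W). The continuous function $P(t)=\int p_x(t)\,d\omega$ then satisfies
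$$P(\tfrac13)-P(\tfrac23)\ge\tfrac1{10}-C\eta.$$
On the other hand, by (7.5) the minimizer charges both points of $U$ on $I$. So
$$0=H(t,1)-H(t,-1)=2\kappa P(t)+O(\eta)\qquad\text{a.e. on }I.$$
Thus $|P|\le C\eta/\kappa$ on $I$, which is a contradiction for small $\eta$. ∎

The mollified problems do satisfy (W), by Lemma 4.1(a). The next theorem gives a lower bound on the oscillation that their multipliers must contain.

**Theorem 7.3.** *In the model problem, replace $L_0$ by $L_0^j$. Let $\omega^j$ be any measure satisfying (W) at a minimizer. There is an absolute constant $c>0$ such that, for all large $j$,*
$$\int\|v_2\|_{L^1}\,d\omega^j\ge\frac3{40},\qquad\int\operatorname{Var}(v_2)\,d\omega^j\ge cj.$$

*Proof.* The dynamics are unchanged and $|J^j-J|\le C/j$. By (6.1), the minimizer has $\|x\|_{L^1}\le C/j$, and its worst answers have $J\ge-C/j$. By (5.2), they satisfy $\|w\|_{L^1}\le C/j$.

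Inequality (5.3) survives mollification, and $p(1)=0$. Hence
$$p_x(t)\ge\tfrac3{10}(1-t)-2\|v_2\|_{L^1}.$$
If the first assertion failed, the mean of $p_x$ would be positive on $[0,\frac12]$. Condition (W) would force $u=-1$ there, giving $\|x\|_{L^1}\ge\kappa/8$. This is impossible for large $j$.

For the second assertion, split $[0,1]$ into $N$ equal intervals $I$. If $v_2$ changes sign on $I$, then $|v_2|\le\operatorname{Var}_I(v_2)$ a.e. on $I$. Otherwise, with $\iota=\operatorname{ess\,inf}_I|v_2|$, we have $|v_2|\le\operatorname{Var}_I(v_2)+\iota$ and $\int_I|w_2|\ge\iota/(4N^2)$. Summing over the intervals,
$$\|v_2\|_{L^1}\le\frac{\operatorname{Var}(v_2)}N+4N\|w_2\|_{L^1}\le\frac{\operatorname{Var}(v_2)}N+\frac{CN}j.$$
Integrate with respect to $\omega^j$, and take the largest $N$ for which the last term is at most $3/80$. ∎

**Comments:**

1. The examples are affine in $v$, so $V$ may be replaced by its convex hull. In Theorem 7.1 and in the model problem, $v=0$ then becomes the unique worst answer among ordinary controls, and the adjoint inclusion is unchanged. Convexity of the adversary's velocity sets therefore does not restore (W).

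2. An Euler–Lagrange inclusion along the worst answer fails too. In the model problem it would put $-\dot p_x$ among the $x$-components of the joint generalized gradient of $L_0$ at $(z,v)=(0,0)$. By (5.3), these are all at least $3/10$, and Step 4 of Theorem 7.2 applies.

3. The examples do not exclude conditions that differentiate the data separately at each active value of $v$, and we make no claim about the conditions of [10]. Theorem 7.2 does not cover perturbations that depend on time or violate H2).

## 8. An Example

We now adapt the model problem to the constrained format of [6]. Take $U=\{-1,0,1\}\times\{0,1\}$, $V=V_\triangle$ and the time interval $[0,1]$. The first player's state is $(x,y,\alpha)$ and the second player's is $(w,c)$. All initial values are zero.
$$(E)\ \left\{\begin{array}{l}
\text{Minimize } h_0=\alpha(1)\ \text{ subject to}\\
\dot x=-|u_1|,\qquad\dot y=u_1,\qquad\dot\alpha=u_2+x/10,\\
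\dot w=v,\qquad\dot c=L_0((x,w),v),\\
h_1=y(1)=0,\qquad\hat h=c(1)-\alpha(1)\le0\ \text{ for every answer.}
\end{array}\right.$$
On a bounded open set containing all trajectories, the data satisfy the hypotheses of [6].

**The minimizer.** The control $\bar\sigma\equiv\delta_0$ is feasible and has cost $0$, by (5.2). Lemma 5.2 shows that every feasible control has
$$\alpha(1)\ge\frac15\int_0^1|x|.$$
Zero cost thus forces $x=0$, and then $u_1=u_2=0$. So $\bar\sigma$ is the unique minimizer of both the relaxed and the hyperrelaxed problem.

Let $\sigma^j$ solve the regularized problems of [6, Section 9], in which the data are mollified and the constraints are shifted by $O(1/j)$. These problems have feasible controls of cost $O(1/j)$: the component $u_1$ corrects the equality and $u_2$ corrects the inequality. Their feasible controls satisfy the last displayed inequality up to $O(1/j)$. Hence along $\sigma^j$ we have $x\to0$ uniformly and $\alpha(1)\to0$. It follows that
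$$\int_0^1\sigma^j(t)(U\setminus\{0\})\,dt\to0.\tag{8.1}$$

**The asserted conditions.** Theorems 10.1 and 10.2 of [6] assert the existence of $l_0\ge0$, $l_1\in\mathbb R$ and a finite nonnegative measure $\omega$, not all zero. The measure is carried by the answers $\pi$ that maximize $\hat h$ against $\bar\sigma$. For almost every $t$, the point $u=0$ must minimize
$$H(t,u)=k(t)\cdot f+\int\max_{v\in V}\hat k(\pi)(t)\cdot\hat f\;\omega(d\pi).$$
Here $f$ and $\hat f$ are the right-hand sides of the first player's system and of the full system. The arcs $k$ and $\hat k(\pi)$ are limits, along a subsequence, of the costates of $l_0h_0+l_1h_1$ and of $\hat h$. These costates are computed in the mollified system driven by $\sigma^j$ and the fixed answer $\pi$.

**The contradiction.** By (5.2), a maximizing $\pi$ has barycentre $0$ against $\bar\sigma$. By (8.1), its barycentre $v^j$ against $\sigma^j$ tends to $0$ in $L^1$. For a relaxed answer, $v^j$ is identically $0$. In both cases (5.3) gives
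$$\hat k_x(\pi)(t)\ge\lim_j\int_t^1\Big(\frac3{10}-2|v^j_2|-\frac1{10}\Big)ds=\frac{1-t}5.$$
Also $\hat k_y=0$, $k_y=l_1$ and $k_x=l_0(1-t)/10$. Let $\|\omega\|$ be the total mass of $\omega$. Comparing $u=0$ with $u=(\pm1,0)$, we get
$$0\le\min_{\pm}H(t,(\pm1,0))-H(t,0)\le-|l_1|-(1-t)\Big(\frac{l_0}{10}+\frac{\|\omega\|}5\Big)$$
for almost every $t$. Therefore $l_0=l_1=\|\omega\|=0$, and neither theorem holds for $(E)$.
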